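# Convergence Rates for Quasi-Stochastic Approximation by Exact Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-stochastic approximation (QSA) is a root-finding method driven by a deterministic probing signal. Chen, Devraj, Bernstein and Meyn showed that its error, divided by the gain, approaches a constant plus the integrated noise. This paper gives a short, self-contained proof of their theorem.

(i) The scaled error, minus the integrated noise, solves an ODE that is *exactly* linear. One elementary estimate for linear ODEs then gives both boundedness and the limit, for every gain $a_t=g/(1+t)^\rho$ with $0<\rho\le1$.

(ii) The original statement needs a small correction: the integrated noise must be centered at its mean. Existence of this mean is shown to be necessary and sufficient for the expansion.

(iii) The same linear ODE shows when Ruppert–Polyak averaging attains the rate $1/T$.

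## 1 Introduction

Stochastic approximation, introduced by Robbins and Monro [12], seeks a root $\theta^*$ of a function $\bar f\colon\mathbb R^d\to\mathbb R^d$ from noisy evaluations. Since the work of Ljung [10], it has usually been studied through the mean flow $\frac d{dt}\vartheta_t=\bar f(\vartheta_t)$. In QSA the noise comes from a deterministic signal $\xi$, and $\bar f(\theta)$ is the time average of $f(\theta,\xi_t)$. The algorithm is
$$
\tfrac d{dt}\Theta_t=a_tf(\Theta_t,\xi_t),\qquad a_t=g/(1+t)^\rho,\quad g>0,\quad 0<\rho\le 1. \tag{1}
$$
Let $\bar\Theta$ solve $\frac d{dt}\bar\Theta_t=a_t\bar f(\bar\Theta_t)$ with $\bar\Theta_{t_0}=\Theta_{t_0}$, for any fixed $t_0$. The scaled error and the integrated noise are
$$
Z_t=\frac{\Theta_t-\bar\Theta_t}{a_t},\qquad \Xi^I_t=\int_0^tf(\theta^*,\xi_s)\,ds .
$$
The main theorem of Chen, Devraj, Bernstein and Meyn [2, Thm. 3.1] says that $Z_t-\Xi^I_t$ converges, and identifies the limit.

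### Contributions

**1.** The proof in [2] linearizes $\bar f$, which leaves a noise term that depends on $\Theta_t$. That term is removed using a solution of Poisson's equation evaluated along the trajectory, and five remainder terms are estimated. The argument ends by adapting a nonlinear convergence theorem, whose boundedness and ODE-approximation steps are proved separately in [1].

Here $f$ itself is linearized, using the fundamental theorem of calculus. The process $Y_t=(\Theta_t-\theta^*)/a_t-\Xi^I_t$ then satisfies
$$
\tfrac d{dt}Y_t=a_tB_t\,(Y_t+\Xi^I_t),
$$
where $B_t$ is bounded and has a Hurwitz mean. The nonlinearity contributes only an $o(1)$ term to $B_t$, which does not change any mean. So the proof needs no state-dependent correction, no separate boundedness argument, and no nonlinear convergence theorem. Its only outside tools are Grönwall's inequality and the Lyapunov matrix equation.

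**2.** The proof in [2] takes $\Xi^I$ to have mean zero. Under the stated hypotheses the mean can be nonzero, or fail to exist, and the printed formula is then false (Section 2). Theorem 3.1 below uses a subset of those hypotheses and gives the limit of $Z_t-\Xi^I_t$ in every case in which there is one.

**3.** Integrating the linear ODE gives the criterion of [2, Thm. 3.2] for the success of averaging.

### Literature review

**1. Quasi-stochastic approximation.** Subtracting $\Xi^I$ from the scaled error is an idea of Bernstein et al. [1, Lemma 4.4], who treat $f(\theta,\xi)=A\theta+\xi$ with $\rho=1$. They suggest that a Taylor expansion should extend their result to nonlinear models, and theirs is the closest earlier argument.

The nonlinear theorem is due to [2] and is developed further in [11, §4.9]. Its centered form appears in Lauand and Meyn [8, Thm. 2.2] for $\frac12<\rho<1$. Their framework, the perturbative mean flow [8, 9], uses solutions of three Poisson equations at every $\theta$. It also gives higher-order bounds for averaged estimates, which are not reproved here.

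**2. Linear stochastic approximation.** The notion of mean used below is a form of the Kushner–Clark condition [7]; see [13] for its necessity. Proposition 3.4 belongs to a known family of deterministic results that pass from averages of the coefficients to convergence of a linear algorithm [4, 5]. Kouritzin and Sadeghi [5] also obtain rates from convergence of a rescaled linear recursion. Writing a nonlinear recursion as a linear one with a trajectory-dependent matrix is a classical device in proofs of asymptotic normality [3]. The contribution here is to combine these ideas into a proof of the nonlinear QSA expansion.

**Organization.** Section 2 gives three scalar examples. Section 3 states the results and the two propositions behind them, and Section 4 concludes. The appendices contain complete proofs.

## 2 Simple Examples

In these examples $d=1$, $g=1$ and $\theta^*=0$. All three satisfy the hypotheses of [2], and $\Theta_t\to0$ by Proposition 3.4. None is needed in the proofs.

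### 2.1 Additive noise

Take $f(\theta,\xi_t)=-2\theta+\sin t$ and $\rho=1$. Direct integration gives
$$
(1+t)^2\Theta_t=\Theta_0+1+\sin t-(1+t)\cos t .
$$
Thus $Z_t=-\cos t+o(1)$, while $\Xi^I_t=1-\cos t$. The formula printed in [2] gives $Z_t=\Xi^I_t+o(1)$, and so is off by the mean of $\Xi^I$.

### 2.2 Multiplicative noise

Take $f(\theta,\xi_t)=(-2+\cos t)\theta+\sin t$ and $\rho=1$. Then
$$
\tfrac d{dt}Y_t=a_t(-1+\cos t)(Y_t+1-\cos t).
$$
The average of $(-1+\cos t)(y+1-\cos t)$ is $-y-\frac32$. Proposition 3.4 gives $Y_t\to-\frac32$, so $Z_t=-\frac12-\cos t+o(1)$. The general proof is this same calculation.

### 2.3 Integrated noise without a mean

Let $\frac d{dt}\xi_t=-\xi_t^2$ on $[0,1]$, with $\xi_0=1$, and take $f(\theta,z)=-\theta+z\cos(\log z)$. The only invariant probability measure is $\delta_0$, and $\sin(\log z)$ solves Poisson's equation. Both trigonometric terms are defined to be zero at $z=0$.

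Here $\Xi^I_t=\sin\log(1+t)$. For $\rho<1$, the process $y_t=\Theta_t/a_t$ satisfies $\frac d{dt}y_t=a_t[(-1+o(1))y_t+o(1)]$. Proposition 3.4 gives $Z_t\to0$, so $Z_t-\Xi^I_t$ has no limit.

## 3 Main Results

### 3.1 Assumptions

Fix a probing signal and a solution of (1). The functions $t\mapsto f(\theta,\xi_t)$ are locally integrable, and differential equations are understood in integral form. Write $r_t=-\frac d{dt}\log a_t=\rho/(1+t)$.

**(H1)** The function $\bar f$ is $C^1$, $\theta^*$ is a globally asymptotically stable equilibrium of the mean flow, and $\Theta_t\to\theta^*$. With $A^*=\partial\bar f(\theta^*)$, the following matrix is Hurwitz:
$$
M=A^*+\lim_{t\to\infty}\frac{r_t}{a_t}I=\begin{cases}A^*,&\rho<1,\\ A^*+g^{-1}I,&\rho=1.\end{cases}
$$

**(H2)** The derivative $A(\theta,z)=\partial_\theta f(\theta,z)$ is bounded, and is Lipschitz in $\theta$ uniformly in $z$.

**(H3)** Define
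$$
\tilde A_t=A(\theta^*,\xi_t)-A^*,\qquad A^I_t=\int_0^t\tilde A_s\,ds,\qquad \Upsilon_t=A^I_tf(\theta^*,\xi_t).
$$
The functions $\Xi^I_t$ and $A^I_t$ are bounded, and so is $\int_0^t(\Upsilon_s-\bar\Upsilon)\,ds$ for some vector $\bar\Upsilon$.

These all follow from the hypotheses of [2, Thm. 3.1]. In the labeling of that paper:

- (H1) comes from (A3), (A4), the Hurwitz condition in the theorem, and the standing assumption in [2, §3.1] that the algorithm converges.
- (H2) comes from (A2) and (A5)(ii).
- In (H3), $\Xi^I$ is bounded by (A2) at $\theta^*$. By (A5)(ii), $A^I_t=\hat A(\theta^*,\xi_0)-\hat A(\theta^*,\xi_t)$, where $\hat A$ is the derivative of a uniformly Lipschitz function and hence is bounded. So $\Upsilon$ is the process of the same name in [2], and the last bound is (A5)(iii).

The next condition is optional, and serves only to compute the mean of $\Xi^I$. It is the Markovian setting of (A5), with continuity made explicit.

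**(H4)** The signal $\xi$ is an orbit of a continuous semiflow on a compact metric space, with a unique invariant probability measure $\pi$. Moreover $\Xi^I_t=\hat f(\theta^*,\xi_0)-\hat f(\theta^*,\xi_t)$, where $\hat f(\theta^*,\cdot)$ is continuous and has zero integral under $\pi$.

**Means.** For $h>0$, define $t^h$ by $\int_t^{t^h}a_s\,ds=h$. A locally integrable function $u$ has *mean* $\langle u\rangle$ if
$$
\lim_{t\to\infty}\frac1h\int_t^{t^h}a_su_s\,ds=\langle u\rangle\qquad\text{for every }h>0 .
$$
The mean is linear, and the mean of a convergent function is its limit. Also, *a function with a bounded primitive has mean zero*. Indeed, if $U$ is the primitive, integration by parts and monotonicity of $a$ give
$$
\Big\|\int_t^Ta_su_s\,ds\Big\|\le 2a_t\sup_s\|U_s\|,\qquad T\ge t. \tag{2}
$$
In particular, (H3) gives $\langle\tilde A\rangle=0$ and $\langle\Upsilon\rangle=\bar\Upsilon$.

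### 3.2 Main results

Put $\bar Y=M^{-1}\bar\Upsilon$.

**Theorem 3.1.** *Assume (H1)–(H3).*

*(i) $\Theta_t-\theta^*=O(a_t)$ and $\bar\Theta_t-\theta^*=o(a_t)$.*

*(ii) $Z_t-\Xi^I_t$ converges if and only if $\Xi^I$ has a mean. In that case*
$$
\begin{aligned}
Z_t&=\bar Y+\Xi^I_t-\langle\Xi^I\rangle+o(1),\\
\Theta_t&=\theta^*+a_t\big[\bar Y+\Xi^I_t-\langle\Xi^I\rangle\big]+o(a_t).
\end{aligned}\tag{3}
$$

*(iii) Under (H4) the mean exists, and $\Xi^I_t-\langle\Xi^I\rangle=-\hat f(\theta^*,\xi_t)$.*

When $g=1$ and $\langle\Xi^I\rangle=0$, the formulas (3) are those of [2, Thm. 3.1], for both $\rho<1$ and $\rho=1$. For $\rho=1$ the constant is $\bar Y=(I+A^*)^{-1}\bar\Upsilon$. The proof in [2] also arrives at this value, although the statement there reuses the symbol for $(A^*)^{-1}\bar\Upsilon$. The rate $t^{-\rho}$ is exact unless the bracket in (3) tends to zero.

**Theorem 3.2.** *Assume (H1)–(H3), with $\frac12<\rho<1$. Fix $K>1$ and let $T_0=T-T/K$. Then*
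$$
\begin{aligned}
\frac1{T-T_0}\int_{T_0}^T\Theta_t\,dt&=\theta^*+\frac{K[1-(1-1/K)^{1-\rho}]}{1-\rho}\,a_T\bar Y+O(1/T),\\
\frac1T\int_0^T\Theta_t\,dt&=\theta^*+\frac{a_T}{1-\rho}\bar Y-\frac{\rho\log T}{T}M^{-1}\bar Y+O(1/T).
\end{aligned}
$$
*Hence each average has error $O(1/T)$ if and only if $\bar\Upsilon=0$.*

The criterion is that of [2, Thm. 3.2]. The expansions correct the one printed there, and the coefficient in the first agrees with [8, Thm. 2.2].

### 3.3 Proof outline

Write $x_t=\Theta_t-\theta^*$. The first step is an identity.

**Proposition 3.3.** *If $f$ is $C^1$ in $\theta$, then $Y_t=x_t/a_t-\Xi^I_t$ satisfies*
$$
\tfrac d{dt}Y_t=B_tx_t=a_tB_t(Y_t+\Xi^I_t),\qquad B_t=\frac{r_t}{a_t}I+\int_0^1A(\theta^*+sx_t,\xi_t)\,ds. \tag{4}
$$

The second step describes the solutions of any equation of this kind.

**Proposition 3.4.** *Let $B$ and $b$ be bounded and measurable, and suppose that $B$ has a Hurwitz mean $M$. Then every solution of*
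$$
\tfrac d{dt}y_t=a_t(B_ty_t+b_t)
$$
*is bounded. It converges if and only if $b$ has a mean, and its limit is then $-M^{-1}\langle b\rangle$.*

It remains to find the mean of $b=B\,\Xi^I$, which takes one application of the product rule to $A^I\Xi^I$.

## 4 Conclusions

For a convergent QSA algorithm, the first-order error is determined by a linear averaging problem. That problem involves only $f$ and its Jacobian at the root. The proof of Theorem 3.1 also allows two of the hypotheses to be weakened:

- The Lipschitz condition in (H2) can be replaced by continuity of $A(\cdot,z)$ at $\theta^*$, uniformly in $z$.
- The last bound in (H3) can be replaced by $\langle\Upsilon\rangle=\bar\Upsilon$.

## References

[1] A. Bernstein, Y. Chen, M. Colombino, E. Dall'Anese, P. Mehta and S. Meyn. Optimal rate of convergence for quasi-stochastic approximation. arXiv:1903.07228, 2019.

[2] S. Chen, A. Devraj, A. Bernstein and S. Meyn. Accelerating optimization and reinforcement learning with quasi-stochastic approximation. arXiv:2009.14431, 2020.

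[3] V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1968.

[4] M. A. Kouritzin. On the convergence of linear stochastic approximation procedures. *IEEE Trans. Inform. Theory* 42, 1996.

[5] M. A. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. arXiv:1501.02414, 2015.

[6] N. Krylov and N. Bogolyubov. La théorie générale de la mesure dans son application à l'étude des systèmes dynamiques de la mécanique non linéaire. *Ann. of Math.* 38, 1937.

[7] H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, 1978.

[8] C. K. Lauand and S. Meyn. Extremely fast convergence rates for extremum seeking control with Polyak-Ruppert averaging. arXiv:2206.00814. Conference version: Approaching quartic convergence rates for quasi-stochastic approximation with application to gradient-free optimization, *NeurIPS*, 2022.

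[9] C. K. Lauand and S. Meyn. Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371, 2022.

[10] L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Trans. Automat. Control* 22, 1977.

[11] S. Meyn. *Control Systems and Reinforcement Learning.* Cambridge University Press, 2022.

[12] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.

[13] I.-J. Wang, E. K. P. Chong and S. R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. in Appl. Probab.* 28, 1996.

# Appendices

## A Convergence of Linear QSA

**Proof of Proposition 3.4.** Use $\int_0^ta_s\,ds$ as the time variable. The equation becomes $\dot y=By+b$, and means become limits of ordinary averages over $[t,t+h]$.

Use the norm $|v|^2=v^\top Pv$, where $P>0$ solves $M^\top P+PM=-I$. Since $|(I+hM)v|^2=|v|^2-h\,v^\top v+h^2|Mv|^2$, there is $c>0$ such that $|I+hM|\le1-2ch$ for all small $h$. Now write
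$$
y_{t+h}=(I+hM)y_t+\int_t^{t+h}b_s\,ds+\Big[\int_t^{t+h}(B_s-M)\,ds\Big]y_t+\int_t^{t+h}B_s(y_s-y_t)\,ds .
$$
The bracket has norm at most $h^2$ once $t$ exceeds some $T_h$. By Grönwall's inequality, $|y_s-y_t|=O(h)(1+|y_t|)$ for $s\in[t,t+h]$, uniformly in $t$ and $h\le1$. So the last two terms together have norm at most $Ch^2(1+|y_t|)$, with $C$ independent of $h$.

Take $h$ small enough that also $Ch\le c$. For $t\ge T\ge T_h$,
$$
|y_{t+h}|\le(1-ch)|y_t|+h(Ch+\beta_T),\qquad \beta_T=\sup_{t\ge T}\Big|\frac1h\int_t^{t+h}b_s\,ds\Big| .
$$
Iterating from the interval $[T,T+h]$, on which $y$ is bounded, gives
$$
\limsup_{t\to\infty}|y_t|\le(Ch+\beta_T)/c .
$$
Thus $y$ is bounded. If $\langle b\rangle=0$, let $T\to\infty$ and then $h\to0$ to obtain $y_t\to0$. For any other mean, apply this case to $y+M^{-1}\langle b\rangle$, whose forcing term $b-BM^{-1}\langle b\rangle$ has mean zero.

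Conversely, if $y_t\to y_\infty$, then $b=\dot y-By_\infty+o(1)$ has mean $-My_\infty$. ∎

## B Deterministic Markovian Model

This appendix is used only for Theorem 3.1(iii). The argument is that of Krylov and Bogolyubov [6].

**Lemma B.1.** *Under (H4), $\langle\varphi(\xi)\rangle=\int\varphi\,d\pi$ for every continuous $\varphi$.*

**Proof.** Fix $h$, and consider the probability measures $\mu_t=h^{-1}\int_t^{t^h}a_s\delta_{\xi_s}\,ds$. For $L>0$ and continuous $\varphi$, the function $s\mapsto\varphi(\xi_{s+L})-\varphi(\xi_s)$ has a primitive bounded by $2L\sup|\varphi|$, and hence has mean zero. So every weak limit point of $\mu_t$ as $t\to\infty$ is invariant, and equals $\pi$. By compactness, $\mu_t\to\pi$. ∎

## C Technical Proofs

**Proof of Proposition 3.3.** By (1) and the definition of $\Xi^I$,
$$
\tfrac d{dt}Y_t=\frac{r_t}{a_t}x_t+f(\theta^*+x_t,\xi_t)-f(\theta^*,\xi_t).
$$
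The right side equals $B_tx_t$ by the fundamental theorem of calculus. ∎

**Proof of Theorem 3.1.** By (H2) and $x_t\to0$, the matrix $B_t$ in (4) is bounded and
$$
B_t=M+\tilde A_t+o(1).
$$
Hence $\langle B\rangle=M$, and Proposition 3.4 applies to $Y$ with $b=B\,\Xi^I$.

(i) The proposition shows that $Y$ is bounded, so $x_t=O(a_t)$.

The process $\bar\Theta$ is a time change of the mean flow, so it converges to $\theta^*$. Apply (4) with $\bar f$ in place of $f$. The integrated noise is then zero and the coefficient matrix converges to $M$, so Proposition 3.4 gives $(\bar\Theta_t-\theta^*)/a_t\to0$.

(ii) By (i), $Z_t-\Xi^I_t=Y_t+o(1)$. The product rule gives $\frac d{dt}(A^I_t\Xi^I_t)=\tilde A_t\Xi^I_t+\Upsilon_t$, and therefore
$$
b_t=M\Xi^I_t-\Upsilon_t+\tfrac d{dt}(A^I_t\Xi^I_t)+o(1).
$$
The last two terms have mean zero, because $A^I\Xi^I$ is bounded. Since $M$ is invertible, $b$ has a mean exactly when $\Xi^I$ does, and then $\langle b\rangle=M\langle\Xi^I\rangle-\bar\Upsilon$. By Proposition 3.4, this is exactly when $Y$ converges, and the limit is $\bar Y-\langle\Xi^I\rangle$. This proves both lines of (3).

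(iii) Lemma B.1 gives $\langle\Xi^I\rangle=\hat f(\theta^*,\xi_0)$. ∎

**Proof of Theorem 3.2.** Here $M=A^*$ and $x_t=O(a_t)$. From (4), (1) and (H2),
$$
\begin{aligned}
\tfrac d{dt}Y_t&=Mx_t+\tilde A_tx_t+\frac{r_t}{a_t}x_t+O(a_t^2),\\
\tfrac d{dt}(A^I_tx_t)&=\tilde A_tx_t+a_t\Upsilon_t+O(a_t^2).
\end{aligned}
$$
Subtract and integrate. The process $Y-A^Ix$ is bounded, $a^2$ is integrable, and $\int_0^Ta_t(\Upsilon_t-\bar\Upsilon)\,dt$ is bounded by (2). Therefore
$$
E_T:=\int_0^T(x_t-a_t\bar Y)\,dt=-M^{-1}\int_0^T\frac{r_t}{a_t}x_t\,dt+O(1). \tag{5}
$$
The integrand on the right is $O(1/(1+t))$. Hence $E_T-E_{T_0}=O(1)$, and evaluating $\int_{T_0}^Ta_t\,dt$ gives the first expansion.

The same bound gives $E_T=O(\log T)$. Next,
$$
\int_0^T\frac{r_t}{a_t}x_t\,dt=\rho\log(1+T)\,\bar Y+\frac\rho g\int_0^T(1+t)^{\rho-1}\,dE_t .
$$
Integration by parts shows that the last integral is bounded, since $\rho<1$. Substituting in (5) gives the second expansion. ∎
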